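# Contrastive Learning Has a Spectral Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning embeds objects so that a fixed kernel reproduces a similarity graph. We determine how much of the graph such an embedding can retain when objects consist of $m$ independent parts. Let $I$ be the mutual information of the graph of one part, and let $S$ be the least mutual information of a graph with the same degrees and a smaller Laplacian. Against $e^{mR}$ negatives, the best retrieval accuracy of a shared encoder tends to $1$ for $R<S$, to exactly $1/2$ for $S<R<I$, and to $0$ for $R>I$. The upper bounds hold for all encoders of dimension $\exp(o(m^{1/3}))$, with no margin assumption. Every near-minimizer of the SimCLR loss attains the capacity $S$. For CLIP, the same threshold marks where a modality gap becomes unavoidable. Finally, no sum or concatenation of Gaussian and Laplacian kernels raises the InfoNCE value above $S$ per part, while an $\ell_p$ kernel comes arbitrarily close to $I$.

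## 1 Introduction

Methods such as SimCLR (Chen et al., 2020) and CLIP (Radford et al., 2021) train an encoder to pick out an object's partner among many negatives. Their InfoNCE loss has two standard interpretations. It gives a lower bound on mutual information (van den Oord et al., 2018), and it is related to the spectrum of the graph of positive pairs (HaoChen et al., 2021).

Tan et al. (2024) made the second interpretation exact by writing InfoNCE as a Laplacian quadratic form plus a repulsion term. They began by asking whether objects can be embedded so that a predefined kernel matches the similarity graph, and they proposed mixtures of kernels to improve the match. Their identity does not say how good the match can be, or whether another loss or kernel would do better.

In this paper, we answer these questions in the usual setting of information theory. An object is a string of $m$ independent parts, and each part is paired according to a graph $\pi$. An unrestricted similarity function can find the partner among about $e^{mI(\pi)}$ negatives, where $I$ is mutual information (Willems et al., 2003). We prove that a shared Euclidean encoder is limited instead by
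$$S(\pi)=\min\{I(Q):\ Q\text{ has the degrees of }\pi,\ \ \mathbf L(Q)\preceq \mathbf L(\pi)\},$$
where $\mathbf L$ is the graph Laplacian. We call $S$ the *spectral capacity*. It is smaller than $I$ already for random masking of bits, and the ratio $S/I$ can be arbitrarily small.

The reason for this threshold is that pairs drawn from $Q$ are on average at least as close as positive pairs, in every embedding. Once there are more than $e^{mI(Q)}$ negatives, some of them look like $Q$-partners of the query. The difficulty is to pass from averages to rankings, because an encoder may win by an arbitrarily small margin and may sacrifice some pairs. In fact, it can still serve half of the queries above $S$. We prove that it cannot serve both ends of a pair.

Our contributions are the following.

- We find the optimal retrieval accuracy of shared encoders at all non-critical rates, and show that SimCLR attains the capacity.
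- We solve the same problem for CLIP when the database contains both modalities.
- We show that the kernel mixtures of Tan et al. cannot beat the Gaussian kernel to leading order, and we give a kernel that can.

## 2 Background

### 2.1 Similarity graphs

A *pair graph* is a probability matrix $\pi$ on $\mathcal A\times\mathcal B$, where $\mathcal A,\mathcal B$ are finite. We assume that its marginals $\mu_A,\mu_B$ are positive and that its bipartite support is connected. Its maximal correlation $\sigma$ is then less than $1$. We write $I(Q)$ for the mutual information of a probability matrix $Q$, in nats, and assume $I(\pi)>0$.

Objects are strings in $\mathcal A^m$ and $\mathcal B^m$. A positive pair $(x,y)$ has law $\pi^m:=\pi^{\otimes m}$. All limits are taken as $m\to\infty$ with $\pi$ fixed.

We call $\pi$ an *augmentation graph* if $\mathcal A=\mathcal B$ and $\pi$ is symmetric and positive semidefinite (PSD). The joint law of two independent augmentations of the same datum is always symmetric and PSD. We then write $\mu$ for the common marginal.

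### 2.2 Retrieval and InfoNCE

Fix a rate $R>0$ and an encoder $f:\mathcal A^m\to\mathbb R^d$. Draw a positive pair $(x,y)$ and $\lceil e^{mR}\rceil$ independent negatives from $\mu^m$. The accuracy $\mathrm{Acc}_R(f)$ is the probability that $f(y)$ is strictly closer to $f(x)$ than every embedded negative. On the unit sphere, this is retrieval by cosine similarity.

A dimension $d=d(m)$ is *admissible* if $d/m\to\infty$ and $\log d=o(m^{1/3})$.

For a positive symmetric similarity $k(x,y)$, the *InfoNCE value* is
$$\mathcal I(k)=\mathbb E_{\pi^m}\log\frac{k(x,y)}{Z(x)},\qquad Z(x)=\mathbb E_{y'\sim\mu^m}k(x,y').$$
It is the limit of $\log N$ minus the InfoNCE loss with $N\to\infty$ independent negatives (Wang and Isola, 2020). Independent sampling keeps the term $y'=x$ in $Z(x)$, which Tan et al. omit. SimCLR uses unit vectors and the Gaussian kernel $k(x,y)=\exp(-\|f(x)-f(y)\|^2/\tau)$.

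### 2.3 Spectral capacity

Let $\mathcal C(\mu)$ be the set of symmetric nonnegative matrices with row sums $\mu$. For $Q\in\mathcal C(\mu)$, put $\mathbf L(Q)=\mathrm{diag}(\mu)-Q$.

**Definition 2.1.** The spectral capacity of a pair graph is
$$S(\pi)=\min\left\{\max\{I(Q_A),I(Q_B)\}:\ Q_A\in\mathcal C(\mu_A),\ Q_B\in\mathcal C(\mu_B),\ \begin{pmatrix}Q_A&\pi\\ \pi^\top&Q_B\end{pmatrix}\succeq0\right\}.$$

This is a convex program whose size does not depend on $m$.

**Lemma 2.2.** Let $\pi$ be an augmentation graph.

1. $S(\pi)=\min\{I(Q):Q\in\mathcal C(\mu),\ \mathbf L(Q)\preceq\mathbf L(\pi)\}$, and every minimizer has positive entries.
2. $S(\pi)\le\sigma\,\mathrm{Ent}(\mu)$, where $\mathrm{Ent}$ is Shannon entropy.
3. $S(\pi)\le I(\pi)$. Equality holds exactly when $\pi$ has positive entries and its entrywise logarithm is PSD on the vectors orthogonal to $\mathbf 1$.

The proof is in Appendix A.1.

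## 3 Contrastive Learning: SimCLR

### 3.1 Main theorem

**Theorem 3.1.** For every augmentation graph $\pi$ and every admissible dimension $d$,
$$\lim_{m\to\infty}\ \sup_{f:\mathcal A^m\to\mathbb R^d}\mathrm{Acc}_R(f)=\begin{cases}1,&R<S(\pi),\\ 1/2,&S(\pi)<R<I(\pi),\\ 0,&R>I(\pi).\end{cases}$$
The same holds if $f$ must take values on the unit sphere.

*Proof.* See Appendix A.4.

The main step is the following statement about arbitrary pair graphs. It says that above $S$, partners are almost never mutual neighbors.

**Theorem 3.2.** Let $R>S(\pi)$ and $\log d=o(m^{1/3})$. Given $z:\mathcal A^m\sqcup\mathcal B^m\to\mathbb R^d$, let $\nu$ be the average of the images of $\mu_A^m$ and $\mu_B^m$ under $z$. Let $\rho(x)$ be the least radius at which the closed ball around $z(x)$ has $\nu$-mass greater than $e^{-mR}$. Then, uniformly in $z$,
$$\pi^m\big\{\|z(x)-z(y)\|<\min(\rho(x),\rho(y))\big\}\to0.$$

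*Proof.* See Appendices A.2 and A.3.

**Discussions.** Theorem 3.1 does not mention a loss, so it limits every way of training the encoder. When a query fails in the proof of the upper bound, exponentially many negatives are at least as close as its partner. Re-ranking a shortlist of length $e^{o(m)}$ therefore does not help.

Accuracy $1/2$ is reached by giving each object a random level and making the low levels hubs. A query then succeeds when its partner has a lower level than its own.

Some bound on $d$ is necessary. In dimension $|\mathcal A|^m$, every symmetric score is, after scaling, the off-diagonal part of a Gram matrix, and accuracy tends to $1$ for all $R<I(\pi)$.

### 3.2 SimCLR attains the capacity

**Theorem 3.3.** Let $\pi$ be an augmentation graph and let $d\ge|\mathcal A|m+1$. The supremum of the SimCLR value $\mathcal I$ over encoders and temperatures is $mS(\pi)+o(m)$. Moreover, every sequence of encoders and temperatures with $\mathcal I\ge mS(\pi)-o(m)$ satisfies $\mathrm{Acc}_R\to1$ for all $R<S(\pi)$.

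*Proof.* See Appendix A.6.

Thus the quantity that SimCLR estimates is, to leading order, the logarithm of the largest database in which a shared encoder can retrieve reliably.

## 4 Multi-modal Learning: CLIP

Now let $\pi$ be any pair graph, and allow a separate encoder into $\mathbb R^d$ for each modality. The query is either member of the positive pair, with equal probability. In *cross-modal* retrieval, there are $\lceil e^{mR}\rceil$ negatives of the partner's modality. In *mixed* retrieval, there are that many negatives of each modality.

**Theorem 4.1.** Let $d$ be admissible. The optimal cross-modal accuracy tends to $1$ for $R<I(\pi)$ and to $0$ for $R>I(\pi)$. The optimal mixed accuracy tends to
$$\begin{cases}1,&R<\min\{S(\pi),I(\pi)\},\\ 1/2,&S(\pi)<R<I(\pi),\\ 0,&R>I(\pi).\end{cases}$$
The same holds on the unit sphere.

*Proof.* See Appendix A.4.

**Discussions.** The cross-modal threshold is the classical identification capacity, included for comparison. Together with Theorem 3.1, it shows that sharing the encoder costs exactly $I-S$ nats per part on an augmentation graph.

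The mixed threshold concerns the modality gap (Liang et al., 2022). Suppose $S<R<I$ and cross-modal accuracy tends to $1$. Then, for at least $1/2-o(1)$ of the queries, an unrelated object of the query's own modality is at least as close as the partner. Below $\min\{S,I\}$, suitable encoders avoid this for almost all queries.

## 5 Using New Kernels

### 5.1 Sums and concatenations

Call $\kappa(t)=\int_{[0,\infty)}e^{-st}\,d\lambda(s)$ a *Gaussian mixture* if $\lambda$ is a finite nonzero positive measure. By Schoenberg (1938), the kernels $\kappa(\|z-z'\|^2)$ are exactly the nonzero continuous radial kernels that are PSD in every dimension. They include $\exp(-\|z-z'\|^\gamma/\tau)$ for $0<\gamma\le2$.

**Theorem 5.1.** Let $\pi$ be an augmentation graph, and let
$$k(x,y)=\sum_{h=1}^H\kappa_h\big(\|f_h(x)-f_h(y)\|^2\big),\qquad \log H=o(m),$$
with arbitrary Gaussian mixtures $\kappa_h$ and encoders $f_h$ of arbitrary dimension. Then $\mathcal I(k)\le mS(\pi)+o(m)$.

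*Proof.* See Appendix A.5.

This covers every kernel tested by Tan et al., including their Simple Sum and Concatenation Sum kernels. It does not conflict with the gains they observe in classification accuracy at a fixed dimension.

### 5.2 An $\ell_p$ kernel

**Theorem 5.2.** For every augmentation graph $\pi$ and every $\varepsilon>0$, there is a finite $p$, independent of $m$, with the following property. For some temperatures $\tau$ and shared encoders $f$ into a unit sphere of dimension $O(m)$, the similarity $k=\exp(-\|f(x)-f(y)\|_p^p/\tau)$ satisfies $\mathcal I(k)\ge m(I(\pi)-\varepsilon)$ for all large $m$.

*Proof.* See Appendix A.6.

## 6 Examples

**Random masking.** Mask a fair bit with probability $1/2$. On the views $(0,*,1)$,
$$\pi=\frac18\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix},\qquad I(\pi)=\tfrac14\log2>0.173.$$
The matrix $Q=\pi+aa^\top/100$ with $a=(1,-2,1)$ is feasible and gives $S(\pi)<0.142$.

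**Expanders.** Take a non-bipartite $\Delta$-regular Ramanujan graph on $n$ vertices (Lubotzky et al., 1988). Let a view be a random neighbor of a uniform vertex. Then $\sigma\le4/\Delta$, so $S(\pi)\le(4/\Delta)\log n$, whereas $I(\pi)\ge\log(n/\Delta^2)$. Hence $S/I$ can be arbitrarily small.

## 7 Related Work

Johnson et al. (2023) describe contrastive learning as approximating the positive-pair kernel. Okuno et al. (2019) relate the expressiveness of shared encoders to conditional positive definiteness. Vock et al. (2026) use distance geometry to characterize when weighted InfoNCE attains its entropic bound, and Lemma 2.2(3) is the analogous criterion here. Our theorems determine what remains achievable when the criterion fails. Whiteley (2026) relates InfoNCE to softmax search.

Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed to realize a relevance matrix with separate query and document vectors. Bangachev et al. (2025) prove a modality gap for zero-loss configurations under a condition on margin and bias. Dimension bounds for symmetric representations appear in Bilu and Linial (2005), and advantages of asymmetric hashing in Neyshabur et al. (2013). To our knowledge, neither the retrieval threshold $S$ nor the plateau at $1/2$ has appeared before.

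Our tools have classical sources. The rate achieved by a fixed additive score is the LM rate of mismatched decoding (see Scarlett et al., 2020), and Appendix A.6 uses the standard duality between likelihood and entropy. Noise stability underlies the hashing lower bounds of Motwani et al. (2007) and O'Donnell et al. (2014). Lemma A.2 adapts the tensor argument of Welch (1974), and Appendix A.3 uses a test polynomial in the manner of Delsarte et al. (1977).

## 8 Conclusion

For objects with independent parts, one convex program over graphs with a smaller Laplacian gives the retrieval capacity of shared encoders, the value of SimCLR and the limit of Gaussian kernel mixtures. Its bipartite form gives the onset of the modality gap. We have not treated dependent parts, the critical rates, or dimensions between $\exp(m^{1/3})$ and exponential.

## A Appendix for Proofs

### A.1 Preliminaries

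Put $T_a=a\,\mathrm{diag}(\mu)+(1-a)\mu\mu^\top$. Taking $T_\sigma$ for each modality gives a feasible pair in Definition 2.1, as one sees by splitting test functions into constant and mean-zero parts. This pair has positive entries.

For a feasible pair, the block matrix formed from $Q_A^m,\pi^m,Q_B^m$ is a principal submatrix of the $m$-th tensor power of a PSD matrix. By Cauchy–Schwarz, every PSD kernel $K$ on $\mathcal A^m\sqcup\mathcal B^m$ therefore satisfies
$$(\mathbb E_{\pi^m}K)^2\le\mathbb E_{Q_A^m}K\cdot\mathbb E_{Q_B^m}K.\tag{1}$$

**Lemma A.1.** Let $Q$ have marginals $\mu,\mu'$, and let $I(Q)<R$. There is $c>0$ such that, for large $m$, every set $E$ with $(\mu\otimes\mu')^m(E)\le2e^{-mR}$ has $Q^m(E)\le e^{-cm}$.

*Proof.* Fix $I(Q)<R'<R$. By Hoeffding's inequality, the likelihood ratio exceeds $e^{mR'}$ with exponentially small $Q^m$-probability. The rest of $E$ has $Q^m$-mass at most $2e^{m(R'-R)}$. ∎

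**Proof of Lemma 2.2.** The Laplacian condition means $Q\succeq\pi$. Since $\pi\succeq0$, it makes $(Q,Q)$ feasible. Conversely, testing a feasible pair on vectors $(a,-a)$ gives $(Q_A+Q_B)/2\succeq\pi$, and $I$ is convex on $\mathcal C(\mu)$. This proves the formula. If a minimizer had a zero entry, the derivative of $I$ toward $T_\sigma$ would be $-\infty$, which is impossible.

Convexity gives $I(T_\sigma)\le\sigma\,\mathrm{Ent}(\mu)$, which proves (2).

For (3), note that $\pi$ is feasible. If it is optimal, it has positive entries, and differentiating along $\pi+taa^\top$ with $a\perp\mathbf1$ gives $a^\top(\log\pi)a\ge0$. Conversely, under this condition, convexity gives $I(Q)\ge I(\pi)+\langle\log\pi,Q-\pi\rangle\ge I(\pi)$, because $Q-\pi$ is PSD with zero row sums. ∎

### A.2 Two lemmas on inner products

The first lemma says that vectors with essentially bounded inner products consist of a part of length about at most $1$ and a part whose inner products are negligible. The second part may be very long.

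**Lemma A.2.** For each $\varepsilon\in(0,1)$ there is an integer $s$ with the following property. Let $v,v'$ be i.i.d. finitely supported random vectors with $\mathbb E\langle v,v'\rangle^{2s}\le2/\varepsilon$. Then $\Sigma=\mathbb Evv^\top$ has a spectral projection $\Pi$ such that
$$\|\Sigma\|_F\le2,\qquad\|(\mathrm{Id}-\Pi)\Sigma\|_F\le\varepsilon^3,\qquad\Pr(\|\Pi v\|>1+\varepsilon)\le\varepsilon.$$

*Proof.* For $B\succeq0$, we have $\mathbb E(v^\top Bv)^s=\langle\mathbb Ev^{\otimes2s},\mathrm{Sym}(B^{\otimes s})\rangle$. The first tensor has squared norm $\mathbb E\langle v,v'\rangle^{2s}$.

The squared norm of the second is an average over perfect matchings of $2s$ points. Each matching forms cycles with a fixed matching, and a cycle of length $2\ell$ contributes a factor $\mathrm{tr}B^{2\ell}\le\mathrm{tr}(B^2)\|B\|^{2\ell-2}$. The sum of $a^{\#\text{cycles}}$ over all matchings is $a(a+2)\cdots(a+2s-2)$. Hence
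$$\mathbb E(v^\top Bv)^s\le\left(\frac2\varepsilon\prod_{i=0}^{s-1}\frac{\mathrm{tr}B^2+2i\|B\|^2}{1+2i}\right)^{1/2}.\tag2$$

For large $s$, $\|\Sigma\|_F^2=\mathbb E\langle v,v'\rangle^2\le(2/\varepsilon)^{1/s}\le4$. Let $\Pi$ project onto the eigenvalues exceeding $\lambda=\varepsilon^6/2$.

First take $B=(\mathrm{Id}-\Pi)\Sigma$. Jensen's inequality and (2) give
$$\mathrm{tr}B^2=\mathbb Ev^\top Bv\le\left(\frac2\varepsilon\prod_{i<s}\frac{4+2i\lambda^2}{1+2i}\right)^{1/(2s)}.$$
The right side tends to $\lambda$, so it is at most $\varepsilon^6$ for large $s$.

Next take $B=\Pi$, which has rank at most $4/\lambda^2$. Then (2) bounds $\mathbb E\|\Pi v\|^{2s}$ by a polynomial in $s$ that depends only on $\varepsilon$. Markov's inequality gives the last claim for large $s$. ∎

**Lemma A.3.** Let $Q\in\mathcal C(\mu)$ be PSD with positive entries. Let $Q'=(1-\delta)Q+\delta\,\mathrm{diag}(\mu)$ with $0<\delta<1$, and let $p>0$. There are $J$ and $c_1>0$, independent of $m$ and of the dimension, with the following property. If $K(x,x')=\langle v(x),v(x')\rangle$ satisfies
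$$\mathbb E_{Q^m}K^j\ge p\quad\text{and}\quad\mathbb E_{Q'^m}K^j\le2\qquad\text{for all even }j\le J,$$
then $\mathbb E_{\mu^m}vv^\top$ has an eigenvalue at least $c_1$.

*Proof.* **Step 1: reduction to resampling noise.** As an operator on $L^2(\mu)$, $Q$ has eigenvalues $1=q_0>q_1\ge\dots\ge0$. For $i\ge1$, the corresponding eigenvalue of $Q'$ is at least $\max(\delta,\omega q_i)$, for some $\omega>1$.

Expand $v^{\otimes j}$ in the product eigenbasis. Let $W_\alpha$ be the squared norms of the coefficients, $q_\alpha$ the product eigenvalues, and $|\alpha|$ the number of nonconstant factors. Then
$$\sum_\alpha q_\alpha W_\alpha\ge p,\qquad\sum_\alpha\max(\delta^{|\alpha|},\omega^{|\alpha|}q_\alpha)W_\alpha\le2,\qquad\mathbb E_{T_a^m}K^j=\sum_\alpha a^{|\alpha|}W_\alpha.$$
Choose $\ell$ with $2\omega^{-\ell}\le p/2$. Then $\sum_{|\alpha|\le\ell}W_\alpha\ge p/2$, so for all even $j\le J$,
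$$p_1:=(\delta/2)^\ell p/2\le\mathbb E_{T_{\delta/2}^m}K^j\le\mathbb E_{T_\delta^m}K^j\le2.$$
If $2j\le J$, the Paley–Zygmund inequality gives $K^j\ge p_1/2$ with $T_{\delta/2}^m$-probability at least $p_2:=p_1^2/8$. Thus, for any $\varepsilon\in(0,1)$, taking $J$ large enough gives
$$T_{\delta/2}^m\{|K|\ge1-\varepsilon\}\ge p_2.\tag3$$
The constant $p_2$ does not depend on $\varepsilon$, which we fix at the end.

**Step 2: reduction to short vectors.** Draw $x\sim\mu^m$. Form $w$ by revealing each letter with probability $\delta$ and masking it otherwise. Two independent copies of $x$ given $w$ have law $T_\delta^m$. Take $J\ge2s$. By Markov's inequality, Lemma A.2 applies to the conditional law of $v(x)$ for all $w$ outside a set of probability $\varepsilon$. Call these $w$ regular, and write $\Sigma_w,\Pi_w$ for the resulting matrices.

Set $u=\Pi_wv(x)$ if $w$ is regular and this vector has norm at most $1+\varepsilon$. Otherwise set $u=0$.

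Form $w'$ by resampling each coordinate of $w$ with probability $1/2$. Draw $x'$ given $w'$, independently of $x$, and define $v'=v(x')$ and $u'$ in the same way. Then $(x,x')\sim T_{\delta/2}^m$. For regular $w,w'$,
$$K-\langle\Pi_wv,\Pi_{w'}v'\rangle=\langle(\mathrm{Id}-\Pi_w)v,v'\rangle+\langle\Pi_wv,(\mathrm{Id}-\Pi_{w'})v'\rangle.$$
Given $w,w'$, each term on the right has second moment at most $2\varepsilon^3$, by the Frobenius bounds of Lemma A.2. So each exceeds $\varepsilon$ in absolute value with probability at most $2\varepsilon$. By (3),
$$\Pr(|\langle u,u'\rangle|\ge1-3\varepsilon)\ge p_2-8\varepsilon\ge p_2/2,\tag4$$
provided $\varepsilon\le p_2/16$.

**Step 3: hypercontractivity.** On finite product spaces, there is $q\in(1,2)$, independent of $m$, such that $\mathbb Eh(w)h(w')\le\|h\|_q^2$ for all $h$ (Ahlswede and Gács, 1976; O'Donnell, 2014, Chapter 10). By Hölder's inequality, this is at most $\|h\|_1^{2\eta}\|h\|_2^{2(1-\eta)}$ for some $\eta\in(0,1)$ depending only on $q$.

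Let $t=1/\varepsilon$, let $g$ be a standard Gaussian vector, and put
$$Y_g(u)=e^{-t\|u\|^2/2}\cosh(\sqrt t\langle g,u\rangle)\ge0.$$
Then $\mathbb E_gY_g(u)Y_g(u')=\cosh(t\langle u,u'\rangle)$, and this is always at most $e^{t+3}$. Apply the inequality above to $h_g(w)=\mathbb E[Y_g(u)\mid w]$, and average over $g$ using Hölder's inequality again. With $u''$ an independent copy of $u$, (4) yields
$$\frac{p_2}4e^{t-3}\le\big(\mathbb E\cosh(t\langle u,u''\rangle)\big)^\eta\,e^{(t+3)(1-\eta)}.$$
It follows that
$$p_3:=(p_2e^{-6}/4)^{1/\eta}\le e^{-t-3}\,\mathbb E\cosh(t\langle u,u''\rangle)\le\Pr(|\langle u,u''\rangle|\ge1/2)+e^{-t/2}.$$
The constant $p_3$ does not depend on $\varepsilon$. Fix $\varepsilon\le p_2/16$ with $e^{-t/2}\le p_3/2$. Choosing a value of $u''$ gives a unit vector $\xi$ with $\Pr(|\langle u,\xi\rangle|\ge1/4)\ge p_3/2$. Since $\Sigma_w\succeq\Pi_w\Sigma_w\Pi_w$, we conclude that $\mathbb E\langle v,\xi\rangle^2\ge\mathbb E\langle u,\xi\rangle^2\ge p_3/32$. ∎

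### A.3 Proof of Theorem 3.2

We may assume $d\ge m$. Call $(x,y)$ *mutual* if it satisfies the inequality in the theorem. Suppose that mutual pairs have probability at least $4p>0$ for infinitely many $m$. We will repeatedly use Lemma A.3 to remove a direction from the embedding, until a bounded potential leaves its range.

Choose a feasible pair with $I(Q_A),I(Q_B)<R$. By mixing it with $T_\sigma$, we may assume its entries are positive. Define $Q_A',Q_B'$ as in Lemma A.3, with $\delta$ so small that both still have information below $R$. Statements about $Q,Q'$ apply to both modalities. Note that $0\preceq Q^m\preceq Q'^m$.

**Step 1: localization.** Discard the objects with $\rho=0$, which belong to no mutual pair. All functions defined below are zero on them.

We have $|\rho(x)-\rho(y)|\le\|z(x)-z(y)\|$, so the radii of a mutual pair differ by a factor less than $2$. Group objects by $\lfloor\log_4\rho+U\rfloor$, with $U$ uniform on $[0,1]$. In a group where $\rho\in[s/4,s)$, split further by a randomly shifted grid of side $2\sqrt d\,s$. Each operation keeps a mutual pair together with probability at least $1/2$. So we can fix a partition in which the mutual pairs lying in a common cell have probability at least $p$. Write $x\sim y$ for lying in a common cell.

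Center each cell at the center of its cube, divide by its scale $s$, and place the cells in mutually orthogonal copies of $\mathbb R^d$, called blocks. Keep the name $z$, and put $r=\rho^2/s^2$. Now $\|z\|\le d$ and $1/16\le r\le1$.

Call a pair $(x,x')$ of one modality *exceptional* if $x\sim x'$ and $\|z(x)-z(x')\|^2<r(x)$. The open ball of radius $\rho(x)$ has $\nu$-mass at most $e^{-mR}$. Hence Lemma A.1 gives
$$Q'^m\{\text{exceptional}\}\le e^{-cm}.\tag5$$

**Step 2: projection and normalization.** Let $V$ be a direct sum of subspaces of the blocks, with $\dim V\le C\log d$. The constant $C$ is chosen in Step 5, and all estimates are uniform in $V$. Let $u(x)$ be the projection of $z(x)$ onto $V^\perp$, and put
$$\theta(x)=\|u(x)\|^2-r(x)/2,\qquad\theta_0=\frac1{400d}.$$
Call $x$ *live* if $\theta(x)\ge\theta_0$, and *dead* if $\theta(x)<\theta_0$ and $x$ was not discarded. Set $v=u/\sqrt\theta$ on live objects and $v=0$ elsewhere. Put $K(x,y)=\langle v(x),v(y)\rangle$, so that $|K|\le400d^3$.

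A mutual pair in a common cell has $\|u(x)-u(y)\|^2<(r(x)+r(y))/2$, that is, $2\langle u(x),u(y)\rangle>\theta(x)+\theta(y)$. Thus
$$K(x,y)>1\quad\text{for every mutual pair }x\sim y\text{ of live objects.}\tag6$$

Let $\varepsilon_0=\theta_0/m$. By quantizing, give each object one of $M=\exp(O(\log^2d))$ labels, reusing the labels across cells. We require that two objects with the same cell and label have projections onto $V$ at squared distance at most $\varepsilon_0$, and that their values of $\|u\|^2$ and of $r$ differ by at most $\varepsilon_0$. If such a pair is not exceptional, then
$$r(x)\le\|u(x)-u(x')\|^2+\varepsilon_0,\qquad\text{so}\qquad\langle u(x),u(x')\rangle\le\theta(x)+\varepsilon_0.\tag7$$

Since $Q'^m$ is PSD, it defines a seminorm on vector-valued functions. Splitting a function by label and applying the triangle and Cauchy–Schwarz inequalities shows that every PSD kernel $G$ satisfies
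$$0\le\mathbb E_{Q'^m}G\le M\,\mathbb E_{Q'^m}[G;\ \text{same label}].\tag8$$

**Step 3: the moments of $K$ are bounded.** By (7), $K\le1+O(1/m)$ on non-exceptional pairs with the same label. As $\log^3d=o(m)$, we can choose an odd $n$ with $\log^2d\ll n\ll m/\log d$.

By (8), $K^n$ has nonnegative mean on the pairs with the same label. So its negative part contributes at most as much as its positive part, and (5) gives
$$\mathbb E_{Q'^m}[|K|^n;\ \text{same label}]\le2(1+O(1/m))^n+2(400d^3)^ne^{-cm}\le3.$$
Applying (8) to $K^{n-1}\le1+|K|^n$ gives $\mathbb E_{Q'^m}K^{n-1}\le4M$. Since $(4M)^{1/(n-1)}\to1$, monotonicity of norms shows that for each fixed even $j$ and all large $m$,
$$\mathbb E_{Q'^m}K^j\le2.\tag9$$

**Step 4: dead objects are negligible.** Let $\hat u=u/\|u\|$, taking any unit vector of the block if $u=0$. Let $h(t)=t^2+t-1/d$. Within a cell, $h(\langle\hat u,\hat u'\rangle)$ is the PSD kernel with features $(\hat u,\ \hat u\hat u^\top-\mathrm{Id}/d)$.

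A non-exceptional dead pair with the same cell and label has $\langle\hat u,\hat u'\rangle\le1/(4d)$. Otherwise the first inequality in (7) gives $\|u\|^2,\|u'\|^2\ge1/32-\varepsilon_0\ge1/40$. Then $\langle u,u'\rangle>1/(160d)>2\theta_0$, contradicting the second inequality.

So $h\le-1/(2d)$ on these pairs, while $h\le2$ always. The mean of $h$ over dead pairs with the same cell and label is nonnegative. By (5), such pairs therefore have $Q'^m$-mass at most $(4d+1)e^{-cm}$. Now (8) gives
$$Q'^m\{x\sim x',\ \text{both dead}\}\le M(4d+1)e^{-cm}=o(1).$$
This indicator is a PSD kernel, so the bound also holds for $Q^m$. Apply (1) to the indicator vectors of the cells, restricted to dead objects in one modality. Doing this for each modality gives $\pi^m\{x\sim y,\ x\text{ or }y\text{ dead}\}=o(1)$.

**Step 5: iteration.** By (6) and Step 4, $\mathbb E_{\pi^m}K^j\ge p/2$ for all even $j$. By (1) and (9), $\mathbb E_{Q_A^m}K^j\ge p^2/8$ for each fixed even $j$ and all large $m$.

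Lemma A.3 now gives a unit eigenvector $\xi$ of $\mathbb E_{\mu_A^m}vv^\top$ with eigenvalue at least $c_1$, where $c_1$ does not depend on $C$. This matrix is block diagonal with range in $V^\perp$. So we may take $\xi\in V^\perp$ inside one block.

Put $a(x)=\langle v(x),\xi\rangle^2$ with $x\sim\mu_A^m$. Then $\mathbb Ea\ge c_1$, and
$$\mathbb Ea^2\le\|\mathbb Ev^{\otimes4}\|\le(\mathbb E_{Q_A'^m}K^4)^{1/2}\le2.$$
Hence $\mathbb E\min(a,1)\ge c_2$ for some $c_2>0$ depending only on $c_1$.

Adding $\xi$ to $V$ never increases $\theta$, and it replaces $\theta$ by $(1-a)\theta$ on live objects. So the potential
$$\Phi(V)=\mathbb E_{\mu_A^m}\log\max(\theta,\theta_0/3)$$
drops by at least $\mathbb E\min(a,1)\ge c_2$. But $\Phi$ lies in an interval of length $\log(1200d^3)\le4\log d$. Take $C=5/c_2$, start from $V=0$, and add $\lfloor C\log d\rfloor$ directions. For large $m$ this is a contradiction. ∎

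### A.4 Proofs of Theorems 3.1 and 4.1

**Upper bounds.** Let $S<R'<R$, and apply Theorem 3.2 at rate $R'$. For SimCLR, use $f$ on both copies of $\mathcal A^m$. If $\|z(x)-z(y)\|\ge\rho(x)$, then in some modality the objects at least as close to $x$ as $y$ have mass above $e^{-mR'}$. The query $x$ then succeeds with probability at most $\exp(-e^{m(R-R')})$. So the accuracies of the two directions sum to at most $1+o(1)$. For SimCLR they are equal, and mixed accuracy is their average.

Now let $I<R'<R$. Let $E$ be the set of pairs $(x,y)$ for which the objects of $y$'s modality that are at least as close to $x$ as $y$ have mass at most $e^{-mR'}$. Then $E$ has product measure at most $e^{-mR'}$, so $\pi^m(E)\to0$ by Lemma A.1. Outside $E$, the success probability tends to $0$.

**Tools for the constructions.** Call a string *typical* if its letter frequencies are within $m^{-1/4}$ of its marginal. Atypical strings have mass at most $e^{-\sqrt m}$ for large $m$. For a matrix $G$, put $s_G(x,y)=m^{-1}\sum_iG(x_i,y_i)$. This is a PSD kernel when $G\succeq0$.

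Fix $R<R'<I(\pi)$. Let $\mathcal Q$ be the compact convex set of couplings of the relevant marginals with information at most $R'$. With probability tending to $1$:

- The query and its partner are typical, and $s_G(x,y)=\langle G,\pi\rangle+o(1)$.
- No negative equals the query, since $R$ is below the entropy of both marginals.
- Every typical negative $y'$ has $s_G(x,y')\le\max_{Q\in\mathcal Q}\langle G,Q\rangle+o(1)$.

For the last item, independent strings have joint empirical law $P$ with probability at most $e^{-m\,\mathrm{KL}(P\|\mu\otimes\mu')}$. There are polynomially many such $P$, so a union bound excludes all those with divergence above $R'$. Compactness then gives the claim.

It suffices to find a bounded PSD kernel under which the partner's score exceeds both $0$ and the score of each typical negative by a constant. Given such a kernel, set its atypical rows and columns to zero, scale it, and raise its diagonal to $1$. The result is the Gram matrix of $e^{O(m)}$ unit vectors with a constant margin. The Johnson–Lindenstrauss lemma and renormalization preserve all inner products to any fixed precision in dimension $O(m)$.

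Finally, $\pi\notin\mathcal Q$. By separation, there is a matrix $F$ with $\langle F,\pi\rangle=1$ and $\langle F,Q\rangle\le-1$ for all $Q\in\mathcal Q$. For augmentation graphs, we may take $F$ symmetric.

**SimCLR, accuracy $1$.** Take $R'<S$. The compact convex set $\{Q-\pi:Q\in\mathcal Q\text{ symmetric}\}$ misses the PSD cone. Separation gives $G\succeq0$ with
$$\langle G,\pi\rangle>\max_{Q\in\mathcal Q}\langle G,Q\rangle\ge\langle G,\mu\mu^\top\rangle\ge0.$$
Non-symmetric $Q$ are covered by symmetrizing them. Use the kernel $s_G$.

**SimCLR, accuracy $1/2$.** Fix an integer $b$. Since $\pi^m\{x=y\}\to0$, a random choice gives levels $\ell:\mathcal A^m\to\{1,\dots,b\}$ with $\pi^m\{\ell(y)<\ell(x)\}\ge(1-1/b)/2-o(1)$.

Let $C_{ii}=100^{-i}/2$, and let $C_{ij}=100^{-\max(i,j)}$ for $i\ne j$. After normalizing the diagonal to $1$, the off-diagonal entries are $2\cdot10^{-|i-j|}$. So $C\succeq0$ by diagonal dominance. Write $F=F_+-F_-$ with $F_\pm\succeq0$, and define the PSD kernel
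$$K(x,y)=C_{\ell(x)\ell(y)}+\varepsilon\Big(s_{F_+}(x,y)+\big(b\,\mathbf 1_{\ell(x)=\ell(y)}-1\big)s_{F_-}(x,y)\Big).$$
The bracket equals $s_F$ when the levels differ.

Suppose $\ell(y)<\ell(x)=i$. The partner scores $100^{-i}+\varepsilon+o(1)$. Typical negatives of lower level score at most $100^{-i}-\varepsilon+o(1)$. Negatives of level at least $i$ score at most $100^{-i}/2+O(b\varepsilon)$. For small fixed $\varepsilon$, the query succeeds. As $d/m\to\infty$, we may take $b$ arbitrarily large.

**CLIP.** Extend $F$ to a PSD matrix $\tilde F$ on $\mathcal A\sqcup\mathcal B$, using large multiples of the identity as diagonal blocks. The kernel $s_{\tilde F}$ gives cross-modal accuracy tending to $1$.

Give level $2$ to $\mathcal A^m$ and level $1$ to $\mathcal B^m$. For small $\varepsilon$, the kernel $C_{\ell(x)\ell(y)}+\varepsilon s_{\tilde F}$ serves almost all mixed queries from $\mathcal A^m$. This gives accuracy $1/2$.

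Now take $R'<\min\{S,I\}$. No block matrix with off-diagonal block $-\pi$ and symmetric diagonal blocks in $\mathcal Q$ is PSD. Separation gives $G\succeq0$ on $\mathcal A\sqcup\mathcal B$ with $a_A+a_B<2t$, where
$$a_A=\max_{\mathcal Q}\langle G_{AA},Q\rangle,\qquad a_B=\max_{\mathcal Q}\langle G_{BB},Q\rangle,\qquad t=\langle G_{AB},\pi\rangle.$$
Adding a small constant to the diagonal blocks makes $a_A,a_B>0$. Scaling the two modalities by reciprocal factors then makes both equal to $a=\sqrt{a_Aa_B}<t$. Adding a constant to all entries makes $G$ nonnegative and preserves $a<t$.

Use the PSD kernel $s_G^{\,j}s_{\tilde F}$. The partner scores $t^j+o(1)$. Typical negatives of the other modality score at most $0$. Typical negatives of the query's modality score at most $a^j\max|\tilde F|+o(1)$. A large fixed $j$ gives a constant margin. ∎

### A.5 Proof of Theorem 5.1

Let $c_0=\log(1/\min\mu)$ and $b(x)=-\log Z(x)$. Put
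$$\Gamma(x,y)=\log k(x,y)+\tfrac12(b(x)+b(y)).$$
Then $\mathcal I=\mathbb E_{\pi^m}\Gamma$. Also $\Gamma\le c_0m$, because $k$ is constant and maximal on the diagonal and $Z(x)\ge\mu^m(x)k(x,x)$.

We first show that for $H=1$ and each $R>S$, there is $c'>0$ such that for large $m$, uniformly in the encoder and the kernel,
$$\pi^m\{\Gamma\ge mR\}\le e^{-c'm}.\tag{10}$$

We may assume that $\kappa$ is nonconstant and $\kappa(0)=1$. Then $\phi=-\log\kappa$ is continuous, concave and strictly increasing, with $\phi(0)=0$. Also $0\le b\le c_0m$. Write $R=R_0+2\varepsilon$ with $R_0>S$ and $0<\varepsilon<c_0$, and put $D=\|f(x)-f(y)\|^2$.

For each nonempty set $A_i=\{i\le b<i+1\}$, define $r_i$ by $\phi(r_i)=(i-mR_0)_+$. This value is attained, since $Z\le e^{-i}$ on $A_i$. For $x\in A_i$, Markov's inequality gives $\mu^m\{y:D<r_i\}\le e^{-mR_0}$. Let $Q$ be a minimizer in Lemma 2.2. By Lemma A.1, for all $t\ge0$,
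$$\mathbb E_{Q^m}[e^{-tD};A_i\times A_i]\le e^{-tr_i}+e^{-cm}.\tag{11}$$

Suppose that $(x,y)\in A_i\times A_j$ and $\Gamma\ge mR$, and let $\bar r=(r_i+r_j)/2$. By concavity and $\phi(\bar r)\le c_0m$,
$$\phi(D)\le\frac{\phi(r_i)+\phi(r_j)}2-\varepsilon m\le\phi(\bar r)-\varepsilon m\le\phi\big((1-\varepsilon/c_0)\bar r\big).$$
So $\bar r>0$ and $D\le(1-\varepsilon/c_0)\bar r$.

Take $t=cm/(2\bar r)$. Then the right side of (11) is at most $2e^{-tr_i}$, and likewise for $j$. By (1), $\mathbb E_{\pi^m}[e^{-tD};A_i\times A_j]\le2e^{-t\bar r}$. Markov's inequality bounds the mass of the pairs under consideration by $2e^{-\varepsilon cm/(2c_0)}$. Summing over the $O(m^2)$ choices of $(i,j)$ proves (10).

For general $H$, let $Z_h,\Gamma_h$ belong to the $h$-th term. Since $Z\ge Z_h$, we have $\Gamma\le\log H+\max_h\Gamma_h$. Hence $\mathcal I\le mR+\log H+c_0mHe^{-c'm}$ for every $R>S$. ∎

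### A.6 Proofs of Theorems 3.3 and 5.2

**Lemma A.4.** Let $p\ge2$, let $\psi:\mathcal A\to\mathbb R^n$ be nonzero, and put $D_{ab}=\|\psi(a)-\psi(b)\|_p^p$. There are temperatures and encoders into the unit sphere of $\mathbb R^{nm+1}$ for which $k=\exp(-\|f(x)-f(y)\|_p^p/\tau)$ satisfies
$$\mathcal I(k)\ge m\min_{Q\in\mathcal C(\mu)}\{I(Q)+\langle D,Q-\pi\rangle\}-o(m).$$

*Proof.* Let $\beta=\mathbb E_\mu\|\psi\|_2^2$ and $\tau=(\beta m)^{-p/2}$. Map a typical $x$ to the normalization of $(\psi(x_1),\dots,\psi(x_m),0)$, and all other strings to the last basis vector.

On typical pairs, $\log k=-m\,s_D+o(m)$ uniformly. On all pairs, $|\log k|$ is polynomially bounded. Hence $\mathbb E_{\pi^m}\log k=-m\langle D,\pi\rangle+o(m)$.

If exactly one string is typical, then $\log k\le-m\langle D,\mu\mu^\top\rangle$ for large $m$. For $p=2$ this holds because $\log k=-2\beta m$, and for $p>2$ because $\log k\le-(\beta m)^{p/2}$. Summing over joint empirical laws therefore gives
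$$\mathbb E[Z(x);\ x\text{ typical}]\le\exp\Big(-m\min_Q\{I(Q)+\langle D,Q\rangle\}+o(m)\Big).$$
The minimum is over couplings of $\mu$ with itself, and by convexity it is attained at a symmetric one. Apply Jensen's inequality on the typical strings, and use $Z\le1$ on the others. ∎

**Proof of Theorem 3.3.** The upper bound on $\mathcal I$ follows from Theorem 5.1. For the lower bound, take $p=2$ in Lemma A.4, and let $G$ be the Gram matrix of $\psi$. Then $\langle D,Q-\pi\rangle=2\langle G,\pi-Q\rangle$. Since $\mathcal C(\mu)$ is compact and convex, the minimax theorem gives
$$\sup_{G\succeq0}\ \min_{Q\in\mathcal C(\mu)}\{I(Q)+2\langle G,\pi-Q\rangle\}=\min_{Q\in\mathcal C(\mu),\,Q\succeq\pi}I(Q)=S.$$

Now suppose $\mathcal I\ge mS-o(m)$, and keep the notation of Appendix A.5. By (10) and $\Gamma\le c_0m$, we have $\mathbb E(\Gamma-mS)_+=o(m)$. So $\Gamma/m\to S$ in $\pi^m$-probability. We next show that $b/m$ concentrates.

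Let $P(x,y)=\mu^m(x)\mu^m(y)k(x,y)/Z(x)$. Since $Q^m\succeq\pi^m$ and their marginals agree,
$$\mathrm{KL}(Q^m\|P)=mS-\mathbb E_{Q^m}\log(k/Z)\le mS-\mathcal I=o(m).$$
The negative part of $\log(Q^m/P)$ has $Q^m$-mean at most $1$. So $\log(Q^m/P)=o(m)$ in $Q^m$-probability. By the law of large numbers, $\log k(x,y)+b(x)=mS+o(m)$ in $Q^m$-probability. By symmetry, $b(x)-b(y)=o(m)$ in the same sense.

Because $Q$ has positive entries, $Q^m$ has a spectral gap independent of $m$. As $b/m$ is bounded, the Poincaré inequality gives $\mathrm{Var}_{\mu^m}(b/m)\to0$.

It follows that $\log(k(x,y)/Z(x))=mS+o(m)$ in $\pi^m$-probability. By Markov's inequality, a negative scores at least $k(x,y)$ with probability at most $Z(x)/k(x,y)$. A union bound gives $\mathrm{Acc}_R\to1$ for $R<S$. ∎

**Proof of Theorem 5.2.** For $0<\eta<1$, the matrix $\pi_\eta=(1-\eta)\pi+\eta\mu\mu^\top$ is PSD with positive entries. Hence
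$$D^*_{ab}=-\log\frac{\pi_\eta(a,b)}{\sqrt{\pi_\eta(a,a)\pi_\eta(b,b)}}\ge0,$$
and $D^*\ne0$ because $I(\pi)>0$. For $Q\in\mathcal C(\mu)$, terms depending on one letter cancel against $Q-\pi$. Therefore
$$I(Q)+\langle D^*,Q-\pi\rangle=\mathrm{KL}(Q\|\pi_\eta)+\mathbb E_\pi\log\frac{\pi_\eta}{\mu\otimes\mu}\ge I(\pi)+\log(1-\eta).$$

Give $\psi$ one coordinate for each unordered pair $\{a,b\}$. Let it equal $(D^*_{ab})^{1/p}/2$ at $a$, the negative of this at $b$, and $0$ elsewhere. For $a\ne b$,
$$\|\psi(a)-\psi(b)\|_p^p=D^*_{ab}+2^{-p}\sum_{c\ne a,b}(D^*_{ac}+D^*_{bc}).$$
This tends to $D^*_{ab}$ as $p\to\infty$. Choose $\eta$ small and then $p$ large, and apply Lemma A.4. ∎
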